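# Joint Rate Distortion Function of Generic Multivariate Gaussian Sources with Individual Fidelity Criteria: Exact Degree for Two Sources and Classification of Closed Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint rate distortion function (RDF) $R$ of $m\ge2$ jointly Gaussian vectors of dimensions $p_1,\dots,p_m$, with one square-error criterion for each. Let $n=\sum_i p_i$. The distortions at which all criteria bind are divided into cells according to the rank $r$ of the optimal reproduction. The closed form of Stylianou, Charalambous and Charalambous covers the cell $r=n$, and we treat every rank. First, for two sources with generic covariance, we prove that on the $r$th cell $e^{2R}$ is an algebraic function of the distortions of degree exactly
$$2p_1p_2\binom{n-2}{r-1}+\binom nr-\binom{p_1}r-\binom{p_2}r,$$
with full symmetric Galois group. It is computed from one explicit scalar equation of that degree. Second, for any $m\ge 2$ and generic covariance, we prove that $R$ has a closed form on the $r$th cell if and only if $r=n$, or $r=1$ and $p_1\cdots p_m\le2$. A closed form may use radicals, exponentials, logarithms, indefinite integrals, and arbitrary constants depending on the covariance.

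## I. Literature Review, Problem Formulation, and Main Contributions

### A. Literature Review

Gray [1] introduced the joint RDF and bounded it from below. Xiao and Luo [2] found it in closed form, at all distortions, for two scalar Gaussian sources. Stylianou, Charalambous and Charalambous [3, Theorem III.2] expressed the joint RDF of two Gaussian vectors as a log-determinant program. They solved the program when the optimal reproduction has full rank [3, Theorem III.3], and left the remaining distortions to numerical methods. In [4] they reduced the problem to a system of nonlinear equations for covariances in canonical variable form, and raised the possibility that no closed form exists. Chen et al. [5], [6] considered many scalar sources. They bounded the rank of the reproduction and obtained the complete RDF under two types of correlation and two types of distortion. The closed form outside the full-rank region is described in [6] as an open problem.

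Measuring an optimization problem by its algebraic degree, rank by rank, is the approach of Nie, Ranestad and Sturmfels [7] to generic semidefinite programs. Duff [8] uses the Galois group as a measure of complexity. Kalra and Kocharovsky [9] exclude radicals for a semidefinite program on two-mode Gaussian states. Our rank-one cell leads to the multivariate eigenvalue problem, whose solutions were counted by Chu and Watterson [10]. The case $r=1$ of our degree formula is their count, taken modulo sign.

### B. Problem Formulation

*1) The joint RDF:* Let $X_i:\Omega\to\mathbb R^{p_i}$, $i=1,\dots,m$, $m\ge2$, be the blocks of a zero-mean Gaussian vector $X\in G(0,Q)$ of dimension $n$. For $\Delta\in(0,\infty)^m$, define, in nats,
$$R(\Delta)=\inf\big\{I(X;\widehat X):\ \mathbf E\|X_i-\widehat X_i\|^2\le\Delta_i,\ i=1,\dots,m\big\}.\tag{1}$$
A statement holds for *generic* $Q$ if it holds for every $Q\succ0$ outside the zero set of some nonzero polynomial in the entries of $Q$.

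*2) Closed forms:* A function of $\Delta$ has a *closed form* on a ball if it belongs to the last field of a tower of fields of meromorphic functions on that ball,
$$\mathbb C(\Delta_1,\dots,\Delta_m)=K_0\subset\dots\subset K_N,\qquad K_{j+1}=K_j(f_j),\tag{2}$$
where, for each $j$, either $\nabla f_j$ or $\nabla f_j/f_j$ has all its entries in $K_j$.

This admits radicals, exponentials, logarithms, trigonometric functions and their inverses, and indefinite integrals. All complex constants are free. Thus eigenvalues, canonical correlations and any other quantities computed from $Q$ alone may be used. In particular, classical reverse water-filling is a closed form between its breakpoints. Our objective is to decide where $R$ has a closed form, and what has to be solved elsewhere.

### C. Main Contributions

1) For two sources and generic $Q$, we determine the degree and Galois group of $e^{2R}$ on every cell (Theorem III.1). The closed form of [3] is the case of degree one.

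2) For any number of sources and generic $Q$, we list all cells on which $R$ has a closed form, and give these forms (Theorem IV.1). On the other cells, for two sources, no sequence of equations of lower degree can replace our scalar equation.

Both results start from a parametric solution of (1), valid for all $Q\succeq0$ and all $\Delta\in(0,\infty)^m$ (Theorem II.1). That step combines Lagrange multipliers with classical reverse water-filling [11], and we claim no novelty for its method.

## II. Realizations of Optimal Test Channels for All Distortions

Let $Q_i$ be the covariance of $X_i$, and let $\Pi_i$ be the orthogonal projector of $\mathbb R^n$ onto the $i$th block. We write $\dagger$ for the pseudoinverse and $\mathfrak S_d$ for the symmetric group. For $\lambda\in[0,\infty)^m$, put
$$\Lambda=\sum_i\lambda_i\Pi_i,\qquad M=Q^{1/2}\Lambda Q^{1/2},\qquad\partial_i=\partial/\partial\lambda_i.$$
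The eigenvalues of $M$, which are those of $\Lambda Q$, are $\mu_1\ge\dots\ge\mu_n$. Let $\phi(x)=x$ for $x\le1$ and $\phi(x)=1+\log x$ for $x\ge1$. Define
$$\Gamma=\phi'(M),\qquad\Sigma=Q^{1/2}\Gamma Q^{1/2},\qquad D_i(\lambda)=\operatorname{tr}(\Pi_i\Sigma).$$

**Theorem II.1** (Parametric realization). *Let $Q\succeq0$ and $\Delta\in(0,\infty)^m$.*

*(a) There exists $\lambda\in[0,\infty)^m$ such that*
$$D_i(\lambda)\le\Delta_i,\qquad\lambda_i\big(\Delta_i-D_i(\lambda)\big)=0,\qquad i=1,\dots,m.\tag{3}$$

*(b) For every such $\lambda$, we have $R(\Delta)=\frac12\sum_k\log\max(1,\mu_k)$. This is attained by $\widehat X=HX+V$, with $V\in G(0,Q_V)$ independent of $X$ and*
$$H=Q^{1/2}(I-\Gamma)(Q^{1/2})^\dagger,\qquad Q_V=Q^{1/2}(\Gamma-\Gamma^2)Q^{1/2}.$$

*Proof.* (a) The function $g(\lambda)=\operatorname{tr}\phi(M)$ is continuously differentiable, has $\partial_ig=D_i$, and grows at most logarithmically. So $g(\lambda)-\sum_i\lambda_i\Delta_i$ has a maximizer on $[0,\infty)^m$. Its first-order conditions are (3).

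(b) Write $X=Q^{1/2}W$ with $W\in G(0,I)$. The stated realization is $\widehat X=Q^{1/2}\widehat W$, where $\widehat W=(I-\Gamma)W+Z$ and $Z\in G(0,\Gamma-\Gamma^2)$ is independent of $W$. Its error covariance is $\Sigma$, and
$$2I(X;\widehat X)\le2I(W;\widehat W)=-\log\det\Gamma=\sum_k\log\max(1,\mu_k).$$

Conversely, take any admissible $\widehat X$, conditionally independent of $W$ given $X$. Let $\widetilde\Gamma\preceq I$ be the covariance of $W-\mathbf E\{W|\widehat X\}$. The Gaussian entropy bound gives $2I(X;\widehat X)=2I(W;\widehat X)\ge-\log\det\widetilde\Gamma$. Since conditional means minimize square error,
$$\operatorname{tr}(M\widetilde\Gamma)\le\sum_i\lambda_i\Delta_i=\operatorname{tr}(M\Gamma).$$
Hadamard's inequality, in an eigenbasis of $M$, gives
$$\operatorname{tr}(M\widetilde\Gamma)-\log\det\widetilde\Gamma\ \ge\ \sum_k\min_{0<\gamma\le1}(\mu_k\gamma-\log\gamma)=\operatorname{tr}(M\Gamma)-\log\det\Gamma,\tag{4}$$
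with equality only if $\widetilde\Gamma=\Gamma$. The converse follows. ∎

From now on $Q\succ0$. For $1\le r\le n$, with $\mu_{n+1}=0$, define the *cell* $\mathcal D_r$ by
$$L_r=\{\lambda\in(0,\infty)^m:\mu_r>1>\mu_{r+1}\},\qquad\mathcal D_r=D(L_r).$$
For $\lambda\in L_r$, the covariance $Q-\Sigma$ of $\widehat X$ has rank $r$, and at $\Delta=D(\lambda)$,
$$e^{2R}=A,\qquad\Delta_i=\partial_i(\log A+B),\qquad\text{where } A=\prod_{k\le r}\mu_k,\quad B=\sum_{k>r}\mu_k.\tag{5}$$

**Remark II.1.** It suffices to study the cells. If some $\lambda_i=0$ in (3), the converse does not use the $i$th criterion, so $R$ is the RDF of the other sources. If all $\lambda_i>0$ and $\lambda$ lies in no $L_r$, then $\mu_1<1$ or some $\mu_k=1$. The corresponding $\Delta$ form a null set, because $D$ is constant on $\{\mu_1<1\}$ and locally Lipschitz.

## III. Structural Properties and Algebraic Degree of the Joint RDF

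We first record how the eigenvalues behave when one multiplier is large. Let $\lambda'=(\lambda_1,\dots,\lambda_{m-1})$, with associated matrix $\Lambda'$. Let $Q'$ be the conditional covariance of $(X_1,\dots,X_{m-1})$ given $X_m$.

**Lemma III.1** (Expansion of the eigenvalues). *Suppose the eigenvalues $\mu_k'$ of $\Lambda'Q'$ are simple, and so are the eigenvalues $\sigma_l$ of $Q_m$. For small $\epsilon=1/\lambda_m$, the eigenvalues of $\Lambda Q$ are Laurent series*
$$\mu_k'+O(\epsilon)\quad(k\le n-p_m),\qquad\sigma_l/\epsilon+\psi_l(\lambda')+O(\epsilon)\quad(l\le p_m),\tag{6}$$
*with $\psi_l$ linear. Their coefficients are rational in $\lambda'$ and the $\mu_k'$, and the series depend holomorphically on $Q$.*

*Proof.* The polynomial $\epsilon^{p_m}\det(\mu I-\Lambda Q)$ reduces at $\epsilon=0$ to $\det(-Q_m)\det(\mu I-\Lambda'Q')$. The implicit function theorem gives the first family. The matrix $\epsilon\Lambda Q$ depends on $\lambda$ only through $\epsilon\lambda'$. At $\epsilon\lambda'=0$ it has the simple eigenvalues $\sigma_l$, which continue to power series in $\epsilon\lambda'$. This gives the second family. ∎

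For $m=2$, write $(p,q)=(p_1,p_2)$ and $T=\text{Block-diag}(tI_p,I_q)$. Let $\nu_k(t)$ be the eigenvalues of $TQ$, in decreasing order when $t>0$. Their discriminant is the polynomial $\delta(t)=\prod_{k<l}(\nu_k-\nu_l)^2$. Call $Q$ *regular* if

- (i) $Q_1$, $Q_2$ and the two conditional covariances each have simple eigenvalues;
- (ii) the nonzero complex roots of $\delta$ are simple.

We also fix a reference matrix $Q_0=\operatorname{diag}(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$, whose diagonal entries are positive and algebraically independent over $\mathbb Q$.

**Lemma III.2** (Branching of the eigenvalues). *Let $m=2$. A generic $Q$ is regular, and for regular $Q$ the following hold.*

*(a) The $\nu_k$ are unbranched at $0$ and $\infty$. At $0$, $p$ of them have simple zeros. At $\infty$, $p$ of them have simple poles. In both cases the other $q$ have finite nonzero limits.*

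*(b) On $\mathbb C^*=\mathbb C\setminus\{0\}$ the $\nu_k$ are nonzero, and they are distinct except at $2pq$ points. At each such point $t_0$ exactly two meet, in the form $\nu_0\pm\kappa\sqrt{t-t_0}+\cdots$ with $\kappa\ne0$.*

*(c) The Galois group of $\det(\nu I-TQ)$ over $\mathbb C(t)$ is $\mathfrak S_n$.*

*Proof.* Under (i), Lemma III.1, applied to each block, and homogeneity give (a). They also show that $\delta$ has order $p(p-1)$ at $0$ and degree $p(p-1)+2pq$. So $\delta$ has $2pq$ nonzero roots, counted with multiplicity.

At a simple zero of the discriminant there is exactly one double eigenvalue. The corresponding local factor is $(\nu-u(t))^2-v(t)$, where $v$ has a simple zero. Together with $\prod_k\nu_k=t^p\det Q$, this gives (b).

By (a) and (b), the group in (c) is generated by transpositions, so it suffices to prove that it is transitive. Suppose the eigenvalues split into two nonempty invariant sets. Let these contain $p',p''$ of the eigenvalues that vanish at $0$, and $q',q''$ of the others. The product over the first set is a polynomial dividing $t^p\det Q$, hence a constant multiple of $t^{p'}$. So exactly $p'$ members of that set have a pole at $\infty$.

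The product of all differences between the two sets is therefore a polynomial of degree $p'p''+p'q''+q'p''$, with order $p'p''$ at $0$. Both sets are nonempty and $p,q\ge1$, so $p'q''+q'p''>0$, and this polynomial has a nonzero root. Its square divides $\delta$, contradicting (ii).

Regularity is the nonvanishing of a polynomial in $Q$, so it remains to find one regular matrix. The matrix $Q_0$ satisfies (i), and its discriminant has the $pq$ double roots $\beta_j/\alpha_i$. Add a small $\varepsilon>0$ to every entry of the off-diagonal blocks. For real $t$ near $\beta_j/\alpha_i$, the matrix $TQ$ is diagonalizable. A double eigenvalue $\nu$, necessarily near $\beta_j$, would thus give $Q-\nu T^{-1}$ corank two. This is impossible, because its $2\times2$ Schur complement on the coordinates of $\alpha_i,\beta_j$ has off-diagonal entry $\varepsilon+O(\varepsilon^2)$. Hence each double root splits into two distinct complex conjugate roots. ∎

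The next lemma identifies the field generated by the RDF.

**Lemma III.3** (Function field of a cell). *Let $m\ge2$, and let $Q$ be regular for the two blocks $X_1$ and $(X_2,\dots,X_m)$. Regard $A$ and the $\Delta_i$ in (5) as algebraic functions of $\lambda$.*

*(a) The Galois group of $\det(\mu I-\Lambda Q)$ over $\mathbb C(\lambda)$ is $\mathfrak S_n$, and no $\partial_i\mu_k$ vanishes identically.*

*(b) Each $\mathcal D_r$ has nonempty interior, and $\Delta_1,\dots,\Delta_m$ are algebraically independent.*

*(c) Let $F_r$ be the fixed field of the stabilizer of $\{\mu_1,\dots,\mu_r\}$. Then $F_r=\mathbb C(\lambda,A)=\mathbb C(\Delta,A)$.*

*Proof.* (a) Loops in the line $\lambda=(t,1,\dots,1)$ already generate $\mathfrak S_n$. If one $\partial_i\mu_k$ vanished identically, so would all its conjugates. This contradicts $\prod_k\mu_k=\det\Lambda\det Q$.

(b) By (a) and homogeneity, $L_r$ is nonempty. On a dense open subset of $L_r$, the eigenvalues are simple and $\partial_i\mu_1=\|\Pi_iQ^{1/2}w\|^2\ne0$ for all $i$. Here $w$ is a unit eigenvector of $M$ for $\mu_1$.

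Let $\lambda$ lie in this subset and suppose $D(\tilde\lambda)=D(\lambda)$. By Theorem II.1, $\Gamma(\tilde\lambda)$ gives equality in (4), so $\Gamma(\tilde\lambda)=\Gamma(\lambda)$. Since $\mu_1>1$, it follows that $M(\tilde\lambda)w=\mu_1w$. Hence $(\widetilde\Lambda-\Lambda)Q^{1/2}w=0$, and $\tilde\lambda=\lambda$. By invariance of domain, $D$ is an open map on this subset. Both claims follow.

(c) Suppose two different $r$-sets of eigenvalues had the same product. Choose $\mu_k$ in the first set only and $\mu_l$ in the second only. Applying the transposition $(k\,l)$ to the identity gives $\mu_k^2=\mu_l^2$, which is false for distinct positive eigenvalues. So $F_r=\mathbb C(\lambda,A)$, and this field contains the $\Delta_i$.

Euler's identity gives $\sum_i\lambda_i\Delta_i=r+B$, while (5) gives $\sum_i\Delta_i\,d\lambda_i=d\log A+dB$. Hence $d\log A=-\sum_i\lambda_i\,d\Delta_i$. Therefore $\lambda_i=-\partial\log A/\partial\Delta_i$ lies in $\mathbb C(\Delta,A)$. ∎

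Thus every ball in $\mathcal D_r$ contains a smaller ball on which $e^{2R}$ is an algebraic function of $\Delta$ generating $F_r$. Let $d_r=[F_r:\mathbb C(\Delta)]$ be its degree, and $\mathcal G_r$ the Galois group of its minimal polynomial.

**Theorem III.1** (Joint RDF of two sources on every cell). *Let $m=2$, $Q\succ0$ and $1\le r\le n$. Put $a(t)=\prod_{k\le r}\nu_k(t)$ and $b(t)=\sum_{k>r}\nu_k(t)$.*

*(a) For $\Delta\in\mathcal D_r$,*
$$R(\Delta)=\frac12\log\frac{a(t)}{\theta^r},\qquad\theta=\frac{t\Delta_1+\Delta_2-b(t)}r,\tag{7}$$
*where $t>0$ is any solution, with $\nu_r(t)>\theta>\nu_{r+1}(t)$ and $\nu_{n+1}=0$, of*
$$f_\Delta:=(t\Delta_1+\Delta_2-b)\frac{a'}a-r(\Delta_1-b')=0.\tag{8}$$
*Such a solution exists.*

*(b) If $Q$ is regular, then*
$$d_r=2pq\binom{n-2}{r-1}+\binom nr-\binom pr-\binom qr.\tag{9}$$
*For generic $\Delta$, this is also the number of solutions of (8) with $t\in\mathbb C^*$, counted over all branches of $(a,b)$.*

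*(c) If $Q$ is generic, then $\mathcal G_r=\mathfrak S_{d_r}$.*

*Proof.* (a) Put $\lambda=(t,1)/\theta$, so that $\mu_k=\nu_k/\theta$. Then (5) becomes $e^{2R}=a/\theta^r$ and
$$\Delta_1=\theta a'/a+b',\qquad t\Delta_1+\Delta_2=r\theta+b.\tag{10}$$
Eliminating $\theta$ gives (8).

(b) Let $C$ be the compact Riemann surface whose general point is a value of $t$ together with a set of $r$ *selected* eigenvalues of $TQ$. It is connected by Lemma III.2(c), and $F_r=\mathbb C(C)(\theta)$. So $d_r$ is the number of solutions of (10) for generic $\Delta$. This is the number of zeros of $f_\Delta$ on $C$ that move with $\Delta$. These zeros are simple by Bertini's theorem. We count the poles and the fixed zeros for generic $\Delta$.

*Over $\mathbb C^*$.* At each of the $2pq$ collisions, the selections containing exactly one colliding eigenvalue form $\binom{n-2}{r-1}$ points of $C$, with local coordinate $\sqrt{t-t_0}$. There $a'/a$, the coefficient of $\Delta_2$, has a simple pole, and $b'$ has at most a simple pole. So $f_\Delta$ has a simple pole.

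At all other points, $a$ and $b$ are holomorphic in $t$ and $a\ne0$, so $f_\Delta$ is finite. None of these points is a fixed zero, because the coefficients $ta'/a-r$ and $a'/a$ of $\Delta_1$ and $\Delta_2$ cannot both vanish.

*Over $0$.* If $j$ selected eigenvalues vanish, then $a'/a=j/t+O(1)$. So $f_\Delta$ has a simple pole at the $\binom nr-\binom qr$ points with $j\ge1$. It is finite and nonzero at the others.

*Over $\infty$.* If $j$ selected eigenvalues have a pole, then $a'/a=j/t+O(t^{-2})$. Also $b=b_1t+O(1)$ for some constant $b_1$. Hence
$$f_\Delta=(j-r)(\Delta_1-b_1)+O(1/t).$$
This is finite and nonzero if $j<r$. If $j=r$, the coefficient of $1/t$ is $r\Delta_2$ plus terms free of $\Delta_2$. This gives $\binom pr$ fixed simple zeros.

A nonzero meromorphic function on $C$ has as many zeros as poles, which proves (9).

(c) See Appendix A. ∎

## IV. Classification of the Closed Forms of the Joint RDF

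The following criterion is classical; see Khovanskii [12]. We include a short proof.

**Lemma IV.1.** *Let $E$ be algebraic over $\mathbb C(\Delta)$, with Galois group $\mathcal G$. If $E$ has a closed form, then $\mathcal G$ is solvable. If $E$ has degree $d\ge5$ and $\mathcal G=\mathfrak S_d$, then $E\notin K_N$ even when (2) may also contain algebraic extensions of degree less than $d$.*

*Proof.* Each $K_j$ is closed under differentiation. Follow the Galois group of the minimal polynomial of $E$ along the tower. A transcendental $f_j$ does not change it.

Suppose $f_j$ has degree $k$ over $K_j$. Then $f_j-\operatorname{Tr}(f_j)/k$ or $f_j^k/\operatorname{Norm}(f_j)$ has zero gradient, and is therefore constant. So the step is trivial or cyclic, and the group is replaced by a normal subgroup with cyclic quotient.

Consequently, the last term $\mathcal G^\infty$ of the derived series survives every step. If $E\in K_N$, then $\mathcal G^\infty$ fixes $E$. Being normal in a transitive group, it fixes every conjugate of $E$, and so is trivial.

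For the second statement, $\mathcal G^\infty$ is the alternating group. It has no proper subgroup of index less than $d$, so it also survives the additional steps. ∎

**Theorem IV.1** (Cells with a closed form). *Let $m\ge2$ and $1\le r\le n$.*

*(a) For every $Q\succ0$, we have $\mathcal D_n=\{\Delta\in(0,\infty)^m:Q\succ\sum_i(\Delta_i/p_i)\Pi_i\}$, and on this cell*
$$R(\Delta)=\frac12\log\frac{\det Q}{\prod_i(\Delta_i/p_i)^{p_i}}.\tag{11}$$

*(b) For every $Q\succ0$ and $\Delta\in\mathcal D_1$,*
$$R(\Delta)=-\frac12\log\Big(1-\min\big\{z^{\mathsf T}Q^{-1}z:\ \|\Pi_iz\|^2=\operatorname{tr}Q_i-\Delta_i\ \ \forall i\big\}\Big).\tag{12}$$
*If $p_1\cdots p_m\le2$, the minimum is the least of finitely many expressions in radicals.*

*(c) For generic $Q$, the RDF has a closed form on some ball in $\mathcal D_r$ if and only if*
$$r=n,\qquad\text{or}\qquad r=1\ \text{ and }\ p_1\cdots p_m\le2.\tag{13}$$

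*(d) If $m=2$, $Q$ is generic and (13) fails, then $R$ has no closed form on any ball in $\mathcal D_r$, even when roots of polynomials of degree less than $d_r$ are allowed.*

*Proof.* (a) The condition $\lambda\in L_n$ means $Q\succ\Lambda^{-1}$. Then $\Sigma=\Lambda^{-1}$ and $\Delta_i=p_i/\lambda_i$, which gives (11).

(b) On $L_1$ we have $Q-\Sigma=zz^{\mathsf T}$, where $z$ has the stated block norms, and $e^{-2R}=\det\Sigma/\det Q=1-z^{\mathsf T}Q^{-1}z$. Suppose $\tilde z$ had the same block norms and a smaller quadratic form. Write $X$ as a sum of independent Gaussian vectors with covariances $\tilde z\tilde z^{\mathsf T}$ and $Q-\tilde z\tilde z^{\mathsf T}\succ0$. The first would be an admissible reproduction of rate below $R$. This proves (12).

The scalar blocks of $z$ equal $\pm\sqrt{Q_i-\Delta_i}$. Suppose one block has dimension two, with polar angle $\varphi$. For each choice of signs, the objective is a trigonometric polynomial of degree at most two in $\varphi$. Unless it is constant, its critical points solve an equation of degree at most four in $e^{\mathrm i\varphi}$.

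(c), (d) Sufficiency of (13) follows from (a) and (b). Call $(p_1,\dots,p_m;r)$ *hard* if $\mathcal G_r$ is not solvable for generic $Q$. Since $R$ has a closed form exactly when $e^{2R}$ does, Lemma IV.1 reduces necessity to showing that every case outside (13) is hard.

Let $m=2$. If $r=1$ and $pq\ge3$, then $d_1=2pq\ge6$. If $2\le r\le n-1$, the first term of (9) is at least $4$. The remaining terms count the $r$-sets of coordinates that meet both blocks, so $d_r\ge5$. By Theorem III.1(c) these cases are hard, and Lemma IV.1 gives (d).

For $m\ge3$ we use two facts, proved in Appendix B.

- **(H1)** If $(p_1,\dots,p_{m-1};r')$ is hard, so is $(p_1,\dots,p_m;r'+j)$ for $0\le j\le p_m$.
- **(H2)** The case $(1,1,1;2)$ is hard.

Order the sources so that $p_1\ge p_2\ge\cdots$, and apply (H1) repeatedly.

- If $r=1$ and $\prod_ip_i\ge3$, then $p_1p_2\ge3$. Start from $(p_1,p_2;1)$.
- If $2\le r\le n-1$ and $p_1\ge2$, start from $(p_1,p_2;r')$ with $r'=\min(r,p_1+p_2-1)$.
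- If $2\le r\le n-1$ and all $p_i=1$, start from (H2). ∎

**Remark IV.1.** Part (a) is [3, Theorem III.3] for $m=2$, and is due to [2] for scalar sources. Part (b) contains the rank-one formula of [2]. By (c), two scalar sources form the only configuration with $m\ge2$ whose generic RDF has a closed form on every cell.

Genericity cannot be dropped from (c). For independent sources, $R$ is a sum of water-filling formulas. No negative statement is made here about structured covariances such as those of [4] and [6].

## V. Evaluation of the Degrees

Formula (9) gives the following values.

| $(p_1,p_2)$ | $d_1,\dots,d_n$ |
|---|---|
| $(1,1)$ | $2,\ 1$ |
| $(1,2)$ | $4,\ 6,\ 1$ |
| $(1,3)$ | $6,\ 15,\ 9,\ 1$ |
| $(2,2)$ | $8,\ 20,\ 12,\ 1$ |
| $(3,3)$ | $18,\ 81,\ 126,\ 87,\ 24,\ 1$ |

*Case 1.* Let $(p_1,p_2)=(1,2)$ and $r=2$, with $Q$ generic. Put $y=\nu_3$ and $x=y/t$. The relation $\det(Q-\operatorname{diag}(x,y,y))=0$ gives $x=N_1(y)/N_2(y)$, with $N_1,N_2$ quadratic. Then (7) reads
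$$e^{2R}=4\det Q\,\frac{N_1N_2}{U^2},\qquad U=\Delta_1yN_2+(\Delta_2-y)N_1.$$
Equation (8) says that this expression is stationary, that is, $2U'N_1N_2=U(N_1N_2)'$. This is a sextic in $y$, in agreement with the table.

*Case 2.* The dimensions $(2,2)$ are those of the numerical example in [3]. For generic $Q$, the degree rises from $1$ to $12$ as soon as the reproduction loses one dimension.

## VI. Conclusion

For generic covariances, the cells on which the Gaussian joint RDF has a closed form have been determined, for any number of sources and any dimensions. For two sources, one scalar equation gives the RDF on each cell, and for generic covariances its exact degree and Galois group have been found. The exact degree for three or more sources is not computed here.

## VII. Appendices

We use Chevalley's theorem in the following form. A property of a parameter that is defined by polynomial equations and quantifiers over $\mathbb C$ is constructible. If it holds on a Zariski dense set of parameters, it therefore holds generically. We also identify Galois groups with monodromy groups.

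### A. Proof of Theorem III.1(c)

There is nothing to prove if $d_r\le2$. So assume $r<n$ and, by symmetry, $q\ge2$.

**1) Ranks $r\ge2$.** Let $C^\circ\subset C$ be the part where $t\in\mathbb C^*$ and $\delta(t)\ne0$. For $c\in C^\circ$, the equation $f_\Delta(c)=0$ defines a line $\ell_c$ in the complex $\Delta$-plane. Put $\eta=ta'/a$. By (10), this line is traced by
$$\Delta(c,\theta)=\big(\theta\eta/t+b',\ \ \theta(r-\eta)+b-tb'\big),\qquad\theta\in\mathbb C,\tag{14}$$
and its slope is $t(r/\eta-1)$.

The three coefficients of the affine function $\Delta\mapsto f_\Delta(c)$ map $C$ onto an irreducible projective plane curve. The equation $f_\Delta=0$ cuts this curve with a generic line. The uniform position theorem [13, Ch. III, §1] states that, for an irreducible complex plane curve of degree $d$, the monodromy group of its intersection with a moving line is $\mathfrak S_d$. It therefore suffices to show that $c\mapsto\ell_c$ is generically injective. This is a constructible property of $Q$, so it is enough to prove it for all regular $Q$ near $Q_0$.

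At $Q_0$ the eigenvalues are $t\alpha_i$ and $\beta_j$. For a set $S$ of coordinates, let $p_S$ and $q_S$ be the numbers of its elements in the two blocks, and put
$$O_S=\Big(\sum_{i\notin S}\alpha_i,\ \sum_{j\notin S}\beta_j\Big).$$
These points are distinct. If $S$ is the selected set, then $\eta=p_S$, and (14) passes through $O_S$ at $\theta=0$. Consider also the finitely many points
$$O_{S_0}+(p_{S_0}\alpha_i,\ q_{S_0}\beta_j),\tag{15}$$
where $|S_0|=r-1$, and $i,j$ are coordinates outside $S_0$ in the first and second block. Since $r\ge2$, one of $\alpha_i,\beta_j$ occurs in (15) with coefficient at least two. So no point (15) equals any $O_S$.

Fix an $r$-set $S$ with $0<p_S<r$. Its lines pass through $O_S$ and have slope $t(r/p_S-1)$. Choose $t_*>0$, different from all $\beta_j/\alpha_i$, so that the corresponding line $\ell_*$ contains no point (15) and no $O_{\tilde S}$ with $\tilde S\ne S$.

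Suppose generic injectivity fails along a sequence of regular matrices tending to $Q_0$. Then there are points $c_k\ne\tilde c_k$, on the corresponding surfaces $C^\circ$, with
$$c_k\to(t_*,S),\qquad\ell_{\tilde c_k}=\ell_{c_k}\to\ell_*.$$
Pass to a subsequence along which $t(\tilde c_k)\to\tilde t\in\mathbb C\cup\{\infty\}$ and one of the following cases holds, with fixed index sets.

*Case 1: $\tilde t=\beta_j/\alpha_i$, and $\tilde c_k$ selects exactly one of the two eigenvalues tending to $\beta_j$.* Call the selected one $\nu$ and the other $\bar\nu$. Let $S_0$ index the other selected eigenvalues. Evaluate (14) at $\theta=\nu$. The colliding pair contributes
$$\theta\nu'/\nu+\bar\nu'=(\nu+\bar\nu)'$$
to $\Delta_1$. This is holomorphic in $(t,Q)$ and tends to $\alpha_i$. The other selected eigenvalues contribute $p_{S_0}\beta_j/\tilde t=p_{S_0}\alpha_i$ in the limit. The other unselected eigenvalues contribute the sum of their $\alpha$'s. Using (10) for $\Delta_2$, we find that $\Delta(\tilde c_k,\nu)$ tends to the point (15). That point then lies on $\ell_*$, a contradiction.

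*Case 2: otherwise.* The selection corresponds to a set $\tilde S$ of coordinates. The functions $\eta$, $b'$ and $b-tb'$ are holomorphic in $(t,Q)$ near $(\tilde t,Q_0)$. For $\tilde t\in\mathbb C^*$, this holds because the selected eigenvalues stay apart from the others. For $\tilde t=0,\infty$, it follows from Lemma III.1.

Hence $\Delta(\tilde c_k,0)\to O_{\tilde S}$, so $O_{\tilde S}\in\ell_*$ and $\tilde S=S$. Now $\eta\to p_S$, and comparing slopes gives $\tilde t=t_*$. Thus $c_k$ and $\tilde c_k$ lie on the same sheet over a small disc about $t_*$. On that sheet the slope converges uniformly, with its derivative, to the nonconstant linear function $t(r/p_S-1)$. It is therefore injective for large $k$, contradicting $c_k\ne\tilde c_k$.

**2) Rank $r=1$.** Here all the lines (14) pass through one point, so a different argument is needed. We have $a=\nu$ and $b=t\operatorname{tr}Q_1+\operatorname{tr}Q_2-\nu$. With $s_i=\operatorname{tr}Q_i-\Delta_i$, equation (10) gives
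$$(s_1,s_2)=(1-\theta/\nu)\,(\nu',\ \nu-t\nu').$$
In the coordinates $x=t/\nu$ and $y=1/\nu$, the curve $C$ is birational to
$$P(x,y):=\det\big(Q^{-1}-x\Pi_1-y\Pi_2\big)=0,$$
and its slope is $\rho:=dy/dx=-s_1/s_2$. Since $F_1=\mathbb C(C)(s_2)$ and $\mathbb C(\Delta)=\mathbb C(\rho)(s_2)$, the group $\mathcal G_1$ is the monodromy group of $\rho:C\to\mathbb P^1$.

*Step 1: up to a scalar, $P$ is a generic polynomial of bidegree $(p,q)$.* Let $Q^{-1}$ have diagonal blocks $\operatorname{diag}(\alpha_i)$ and $\operatorname{diag}(\beta_j)$, and off-diagonal block $(\varepsilon e_{ij})$. Put
$$u=\prod_i(\alpha_i-x),\quad u_i=\frac u{\alpha_i-x},\quad v=\prod_j(\beta_j-y),\quad v_j=\frac v{\beta_j-y}.$$
Then $P=uv-\varepsilon^2\sum_{i,j}e_{ij}^2u_iv_j+O(\varepsilon^4)$. Take the derivatives with respect to $\alpha_i,\beta_j,e_{ij}$ at $e_{ij}=1$. After rescaling, they tend to $u_iv$, $uv_j$ and $u_iv_j$ as $\varepsilon\to0$. These form a basis of the polynomials of bidegree at most $(p,q)$ without an $x^py^q$ term. So the polynomials $P$ are Zariski dense among those with leading coefficient $(-1)^n$.

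We may therefore assume that $P=0$ is smooth in $\mathbb P^1\times\mathbb P^1$, avoids $(\infty,\infty)$, and has no horizontal or vertical tangent at infinity. We may also assume that $P=P_y=P_{yy}=0$ has no solution, since these are three independent linear conditions on $P$ at each point of the plane.

At the points at infinity, $\rho$ equals $0$ or $\infty$. The projection to $x$ has degree $q\ge2$, so it ramifies at some finite point. There $\rho=-P_x/P_y$ has a simple pole.

*Step 2: the local monodromies of $\rho$ over $\mathbb C^*$ are transpositions.* For generic $P$, the critical points of $\rho$ move holomorphically with $P$. Their multiplicities, and any coincidences among their values, persist under perturbation.

Let $(x_0,y_0)$ be a critical point with value in $\mathbb C^*$. Near it, the curve is a graph $y(x)$ with $y'(x_0)\ne0$ and $y''(x_0)=0$. A perturbation $\dot P$ changes the graph at the rate $\dot y=-\dot P/P_y$. It changes the critical value at the rate $\dot y'(x_0)$.

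Suppose $y'''(x_0)=0$. Differentiating the equation $y''=0$ along the moving critical point gives $\dot y''(x_0)=0$ for every $\dot P$. But $\dot P=(x-x_0)(y-y_0)$ gives $\dot y''(x_0)=-2y'(x_0)/P_y\ne0$. So the critical point is simple.

Suppose a second critical point $(x_1,y_1)$ has the same value. Take
$$\dot P=\begin{cases}(x-x_0)(y-y_1)^2,&y_0\ne y_1,\\ (x-x_1)(y-y_1),&y_0=y_1.\end{cases}$$
Along the curve, $\dot P$ vanishes to order exactly one at $(x_0,y_0)$, and to order at least two at $(x_1,y_1)$. So, to first order, one critical value moves and the other does not. This contradicts persistence.

*Step 3.* Let $\mathcal N$ be the normal subgroup generated by these transpositions. Its orbits define an intermediate covering of $\mathbb P^1$ that is unramified over $\mathbb C^*$. Hence $\rho=h^k$ for some $h\in\mathbb C(C)$, where $k$ is the number of orbits. The simple pole of $\rho$ forces $k=1$. A transitive group generated by transpositions is symmetric, so $\mathcal G_1=\mathfrak S_{d_1}$. ∎

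### B. Proofs of (H1) and (H2)

Call a finite field extension *solvable* if its Galois closure has a solvable group. Subextensions of solvable extensions are solvable. A bar denotes passage to the residue field of a valuation.

**Lemma VII.1** (Restriction to a hyperplane). *Let $F$ be a solvable extension of $\mathbb C(\Delta_1,\dots,\Delta_m)$, with a discrete valuation that is trivial on $\mathbb C$ and nonnegative on the $\Delta_i$. Suppose $\bar\Delta_m\in\mathbb C$, and $\bar\Delta_1,\dots,\bar\Delta_{m-1}$ are algebraically independent. Then $\bar F$ is a solvable extension of $\mathbb C(\bar\Delta_1,\dots,\bar\Delta_{m-1})$.*

*Proof.* The kernel of $\mathbb C[\Delta]\to\bar F$ is generated by $\Delta_m-\bar\Delta_m$. So on $\mathbb C(\Delta)$ the valuation is a multiple of the order along that hyperplane, with residue field $\mathbb C(\bar\Delta_1,\dots,\bar\Delta_{m-1})$. Extend the valuation to the Galois closure of $F$. In characteristic zero, the residue extension of a Galois extension is Galois, and its group is a quotient of the decomposition subgroup [14, Ch. I, §7]. This group is solvable, and the extension contains $\bar F$. ∎

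*Proof of (H1).* For generic $Q$, the matrix $Q'$ is generic and $Q_m$ has simple eigenvalues. Let $A'$, $\Delta'_i$ and $F'_{r'}$ be the objects of Lemma III.3 for $Q'$, and let $r=r'+j$.

By Lemma III.3(a), we may embed $F_r$ in a field of Laurent series in $\epsilon$, with any $r$ of the series (6) as the selected eigenvalues. Select the $r'$ series of the first family that correspond to $A'$, and a set $J$ of $j$ series of the second family. Substitute into
$$\Delta_i=\sum_{\text{selected}}\frac{\partial_i\mu}{\mu}+\sum_{\text{others}}\partial_i\mu,\qquad\partial_m=-\epsilon^2\frac{\partial}{\partial\epsilon}.$$
This gives
$$\Delta_i=\Delta'_i+\sum_{l\notin J}\partial_i\psi_l+O(\epsilon)\quad(i<m),\qquad\Delta_m=\sum_{l\notin J}\sigma_l+O(\epsilon).$$
The displayed sums are constants, and the $\Delta_i'$ are algebraically independent. So Lemma VII.1 applies to the order in $\epsilon$.

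The residue field contains $\lambda'$. It also contains the residue $A'\prod_{l\in J}\sigma_l$ of $\epsilon^jA$. Hence it contains $F'_{r'}=\mathbb C(\lambda',A')$. If $F_r/\mathbb C(\Delta)$ were solvable, then $F'_{r'}/\mathbb C(\Delta')$ would be solvable, contrary to the hypothesis. ∎

*Proof of (H2).* Rescaling the sources only rescales the $\Delta_i$. So assume unit variances and generic correlations $q_{12},q_{13},q_{23}$.

Let $\mu=\mu_3$, so that $F_2=\mathbb C(\lambda,\mu)$. Let $v$ be an eigenvector of $\Lambda Q$ for $\mu$, with entries in $F_2$. Put $y=Qv$ and $h_i=v_iy_i$. Since $y^{\mathsf T}$ is a left eigenvector,
$$\partial_i\mu=\frac{y_i^2}{h_1+h_2+h_3}.$$
By Lemma III.3(a), each $y_i\ne0$, and so $\lambda_i=\mu v_i/y_i$. Thus $F_2$ is the field of rational functions of $\mu$ and $v\in\mathbb P^2$. From $A=\det\Lambda\det Q/\mu$ and $B=\mu$, we obtain
$$\Delta_i=\frac{y_i}{\mu v_i}\Big(1-\frac{(1-\mu)h_i}{h_1+h_2+h_3}\Big).$$

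On the hypersurface $\mu=-(h_1+h_2)/h_3$, this becomes
$$\Delta_3=0,\qquad\Delta_i=\frac{y_i}{v_i}\cdot\frac{h_i-h_3}{h_1+h_2},\quad i=1,2.\tag{16}$$
Restrict further to the conic $h_2=h_3$, which is parametrized by
$$v=\big(\tau^2-1,\ \ \tau(q_{13}-q_{12}\tau),\ \ q_{13}-q_{12}\tau\big).$$
On the conic $\Delta_2=0$, and $\tau$ satisfies the equation of degree at most six
$$y_1(h_1-h_2)-\Delta_1v_1(h_1+h_2)=0.\tag{17}$$

We claim that, for generic correlations, (17) is an irreducible sextic over $\mathbb C(\Delta_1)$ with doubly transitive group. This concerns a family of polynomials, so the test values below need not come from a covariance.

At $(q_{12},q_{13},q_{23})=(0,2,2)$, the polynomials
$$v_1=\tau^2-1,\qquad y_1=\tau^2+3,\qquad h_2=4\tau(\tau+2)$$
are pairwise coprime. Hence $y_1(h_1-h_2)$ and $v_1(h_1+h_2)$ are coprime of degree six. This persists generically, which gives irreducibility.

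At $(0,1,2)$, equation (17) reads
$$\tau\big[\tau^2(\tau^3-2\tau-2)-\Delta_1(\tau^2-1)(\tau^3+2)\big]=0.$$
The two quintics in the bracket are coprime, so the bracket is irreducible over $\mathbb C(\Delta_1)$. A transitive group on five letters contains a 5-cycle. So some loop in the $\Delta_1$-plane, along which the six roots stay finite and distinct, induces a 5-cycle. The same loop does so for all nearby parameters. A transitive group on six letters that contains a 5-cycle is doubly transitive. Double transitivity means that the curve of ordered pairs of distinct roots is irreducible, which is a constructible condition. This proves the claim.

A solvable doubly transitive group has prime-power degree. Hence $\mathbb C(\tau)/\mathbb C(\Delta_1)$ is not solvable.

The functions $\Delta_1,\Delta_2$ in (16) are algebraically independent. Indeed, $\Delta_2\ne0$ there, so a relation between them could be chosen not divisible by $\Delta_2$. Restricting it to the conic would make $\Delta_1$ constant there, which it is not.

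We may therefore apply Lemma VII.1 twice, first along the hypersurface and then along the conic. If $F_2/\mathbb C(\Delta)$ were solvable, then $\mathbb C(\tau)/\mathbb C(\Delta_1)$ would be solvable, a contradiction. ∎
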